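\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}
\def\Cc{\mathcal{C}}
\def\K{\mathcal{K}}
\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\ph{\varphi}
\def\d{\mathsf{d}}
\def\div{\mathrm{div}}
\def\cov{\mathrm{cov}}
\def\U{\mathrm{UOT}^{\rm D}_{\e}}
\def\US{\mathrm{UOT}^{\rm S}_{\e,\tau}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A Sinkhorn algorithm for dynamic UOT]{A Schr\"odinger system and a Sinkhorn algorithm for dynamic unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 35B44, 35K58, 90C25}
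\keywords{unbalanced optimal transport, entropic regularisation, Schr\"odinger system, Sinkhorn algorithm, regional blow-up}

\begin{document}

\begin{abstract}
We study the dynamic entropic regularisation of unbalanced optimal transport, in which the Hellinger--Kantorovich action is minimised along a continuity equation with diffusion of strength $\e\in(0,1]$. We work on a flat torus, with a nonzero source measure and a target with positive continuous density. Suppose that every point lies at distance less than $\pi$, the Hellinger--Kantorovich cut-off, from the support of the source. We prove that the associated nonlinear Schr\"odinger system then has a unique solution, whose potential is bounded uniformly in $\e$. Under the same assumption, a damped Sinkhorn iteration reduces the duality gap by a factor $1-c\e$ at each step, and chains of $n$ static entropic problems reproduce the dynamic value up to $C/n$, with $c$ and $C$ independent of $\e$. The threshold $\pi$ for solvability is sharp. If some point lies farther than $\pi$ from the support of the source, then for every $\e$ there is a target for which an optimal curve creates mass from nothing and the system has no solution.
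\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a flat torus and let $\mu_0,\mu_1\in\M(X)$ be finite nonnegative measures. When their masses agree, the entropy-regularised transport problem between them has the dynamic form
\[
\inf\Big\{\frac12\int_0^1\!\!\int_X|v|^2\,d\rho_t\,dt\;\Big|\;\partial_t\rho+\div(\rho v)=\frac\e2\Delta\rho,\ \ \rho_0=\mu_0,\ \rho_1=\mu_1\Big\}.
\]
Three facts make this problem tractable \cite{L14}. It is equivalent to a \emph{static} entropy minimisation over couplings. Its minimiser is described by the \emph{Schr\"odinger system}, a pair of heat equations coupled at the two endpoints. Finally, this system is solved by the iteration of Fortet and \emph{Sinkhorn}.

To compare measures of different mass, one adds a growth rate $r$ to the equation and to the action. The result is
\begin{equation}\label{UOT}
\U(\mu_0,\mu_1):=\inf_{(\rho,v,r)}\frac12\int_0^1\!\!\int_X\big(|v|^2+r^2\big)\,d\rho_t\,dt,
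\end{equation}
where $\rho_0=\mu_0$, $\rho_1=\mu_1$ and
\begin{equation}\label{CE}
\partial_t\rho+\div(\rho v)=\rho r+\frac\e2\Delta\rho .
\end{equation}
For $\e=0$ this is, up to normalisation, the squared Hellinger--Kantorovich (or Wasserstein--Fisher--Rao) distance \cite{KMV16,CPSV18a,LMS18}. In our normalisation it never moves mass farther than $\pi$.

Much less is known about the three facts for \eqref{UOT}. Static entropic regularisations of unbalanced transport do have scaling algorithms \cite{CPSV18b}, but Buze and Duong \cite[Sections~5--6]{BD23} leave open how to pass between them and \eqref{UOT}. Baradat and Lavenant \cite{BL21} study \eqref{UOT} with general growth penalties, above all those coming from branching Brownian motion. They judge that a Sinkhorn-like approach does not seem feasible, and they discretise the action instead.

The difficulty can be seen in the optimality conditions. These read $v=\nabla\ph$ and $r=\ph$, where
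\begin{equation}\label{SS}
\left\{\begin{aligned}
&\partial_t\ph+\frac\e2\Delta\ph+\frac12|\nabla\ph|^2+\frac12\ph^2=0,\\
&\partial_t\rho+\div(\rho\nabla\ph)=\rho\ph+\frac\e2\Delta\rho,\qquad\rho_0=\mu_0,\quad\rho_1=\mu_1 .
\end{aligned}\right.
\end{equation}
We call \eqref{SS} the \emph{unbalanced Schr\"odinger system}, and we require $\ph$ to be continuous on $[0,1]\times X$. The Hopf--Cole transform no longer makes the first equation linear, and its solutions can blow up in finite time.

The aim of this paper is to find counterparts of all three facts for \eqref{UOT}. The deciding quantity turns out to be the covering radius
\[
\cov(\mu_0):=\max_{x\in X}\d(x,\operatorname{supp}\mu_0).
\]
The condition $\cov(\mu_0)<\pi$ holds whenever $\mu_0$ has full support. If $\operatorname{diam}X<\pi$, it holds for every $\mu_0\neq0$, including Dirac masses.

\subsection*{Outline of the paper and its contributions}
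Throughout, $\e\in(0,1]$, $\mu_0\neq0$, and $\mu_1$ has a positive continuous density. Section~\ref{sec:setup} sets up the primal and dual formulations and discusses earlier work.

Sections~\ref{sec:apriori} and~\ref{sec:sinkhorn} lead to the main result, Theorem~\ref{thm:main}. If $\cov(\mu_0)<\pi$, then \eqref{SS} has a unique solution, and $\ph$ is bounded uniformly in $\e$. The solution is found as follows. Given a terminal value $\theta$ for $\ph$, solve the first equation backwards, solve the second forwards from $\mu_0$ to obtain a density $\rho_1^\theta$, and update
\[
\theta\ \longmapsto\ \theta+\lambda\e\log\frac{\mu_1}{\rho_1^\theta}.
\]
Without growth and with $\lambda=1$, this is the Sinkhorn algorithm. We show that a damping factor $\lambda$ independent of $\e$ suffices, and that it can be found by backtracking. A duality gap $\delta$ is then reached in $O(\e^{-1}\log(1/\delta))$ iterations.

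The proof has two ingredients. The first is that a large value of $\ph$ spreads over a ball of radius almost $\pi$. It is therefore seen by $\mu_0$, and the dual functional acts as a barrier against blow-up. The second is that increments of the nonlinear dual functional lie between two exponential expressions of the kind met in static problems.

In Section~\ref{sec:sharp} we show that $\pi$ cannot be replaced by a larger number (Theorem~\ref{thm:sharp}). If $\cov(\mu_0)>\pi$, then for every $\e$ there is a $\mu_1$ for which an optimal curve creates mass from nothing and \eqref{SS} has no solution. Thus the cut-off survives at positive noise, although diffusion carries mass to every point instantly.

Section~\ref{sec:passage} gives a passage from static to dynamic problems (Theorem~\ref{thm:passage}). If $\cov(\mu_0)<\pi$, then a chain of $n$ original space regularisations, in the sense of \cite{BD23}, reproduces $\U(\mu_0,\mu_1)$ with an error $C/n$, uniformly in $\e$.

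\subsection*{Comment on the scope of the results}
The three theorems concern the quadratic growth penalty in \eqref{UOT}. Proposition~\ref{prop:general} gives a weaker convergence statement for a class of penalties which bound the growth rate from above. The branching penalties of \cite{BL21} with unbounded growth rate are not covered, and neither is the borderline case $\cov(\mu_0)=\pi$. Iteration counts assume that the two parabolic equations are solved exactly.

\section{Dynamic entropic regularisation}\label{sec:setup}

\subsection{Primal formulation}
Let $X=\R^d/(\ell\mathbb Z)^d$, where $d\ge1$ and $\ell>0$ are arbitrary, and let $\d$ be its distance. We write $\mu(f)=\int f\,d\mu$ and identify absolutely continuous measures with their densities. The set of strictly positive continuous densities is $C_+(X)$. Our standing assumptions are
\[
\e\in(0,1],\qquad\mu_0\in\M(X)\setminus\{0\},\qquad\mu_1\in C_+(X).
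\]
Unless stated otherwise, constants depend only on $X$, $\mu_0$ and $\mu_1$, and in particular not on $\e$.

A triple $(\rho,v,r)$ is \emph{admissible} if $t\mapsto\rho_t$ is a narrowly continuous curve in $\M(X)$ from $\mu_0$ to $\mu_1$, the action in \eqref{UOT} is finite, and \eqref{CE} holds in distributions on $(0,1)\times X$. The value \eqref{UOT} is half of the quantity ${\rm UOT}^{\rm D}_{X,\e}$ of \cite{BD23}. The relative entropy is
\[
\F(\mu\mid\nu):=\int F(\sigma)\,d\nu\quad\text{if }\mu=\sigma\nu,\qquad F(s)=s\log s-s+1,
\]
and it is $+\infty$ if $\mu\not\ll\nu$.

Let $P_t=e^{t\e\Delta/2}$ and let $p_t(x,y)$ be its kernel, a periodised Gaussian. We have
\begin{equation}\label{heat}
|\e\log p_t(x,y)|\le C\qquad\text{for }t\in[\tfrac12,1].
\end{equation}
For $g\ge0$ and $s,a>0$ we also have the Harnack inequalities of Li--Yau \cite{LY86} and Wang \cite{W97},
\begin{align}
P_{2s}g(x)&\ge2^{-d/2}\exp\Big(-\frac{\d(x,y)^2}{2\e s}\Big)P_sg(y),\label{LY}\\
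\big(P_sg(x)\big)^{1+a}&\le\exp\Big(\frac{(1+a)\,\d(x,y)^2}{2a\e s}\Big)P_s\big(g^{1+a}\big)(y).\label{Wang}
\end{align}
After lifting $g$ to $\R^d$, the first is a pointwise comparison of Gaussian kernels and the second is H\"older's inequality.

\subsection{Dual formulation}
For $\theta\in C(X)$ consider the backward problem
\begin{equation}\label{HJ}
\Hc[\ph]:=\partial_t\ph+\frac\e2\Delta\ph+\frac12|\nabla\ph|^2+\frac12\ph^2=0,\qquad\ph_1=\theta.
\end{equation}
In terms of $u=e^{\ph/\e}$ it becomes
\begin{equation}\label{u}
-\partial_tu=\frac\e2\Delta u+f(u),\qquad f(u)=\frac\e2\,u\log^2u\ge0 .
\end{equation}
We use the standard local theory of semilinear heat equations. There is a unique maximal solution $\ph=\ph^\theta$, continuous up to $t=1$ and smooth for $t<1$. It satisfies $\ph\ge\min\theta$, and it can cease to exist only by becoming unbounded above. Set
\[
\Theta:=\{\theta\in C(X)\mid\ph^\theta\text{ exists on }[0,1]\times X\}.
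\]
This set is open, it contains $0$, and $\theta\mapsto\ph^\theta$ is continuous on it in the uniform norm. Continuous dependence also shows that
\begin{equation}\label{closed}
\theta_n\in\Theta,\quad\theta_n\to\theta,\quad\sup_n\|\ph^{\theta_n}\|_\infty<\infty\quad\implies\quad\theta\in\Theta.
\end{equation}
Since time runs backwards, subsolutions satisfy $\Hc\ge0$ and supersolutions satisfy $\Hc\le0$. Comparison with spatially constant solutions gives, for $t\le t'$ and as long as the denominator is positive,
\begin{equation}\label{ODE}
\ph_{t'}\le a\ \implies\ \ph_t\le\frac{a}{1-a(t'-t)/2},\qquad\text{and likewise with }\ge .
\end{equation}
In particular $\ph_0\ge-2$ for every $\theta\in\Theta$.

For $\theta\in\Theta$, let $\eta=\eta^\theta$ solve the linear forward problem
\begin{equation}\label{eta}
\partial_t\eta=\frac\e2\Delta\eta+q\eta,\qquad q:=f'(u)=\ph+\frac{\ph^2}{2\e},\qquad\eta_0=e^{-\ph_0/\e}\mu_0 .
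\end{equation}
Then $\rho^\theta:=u\eta$ solves the second equation of \eqref{SS} with $\rho_0^\theta=\mu_0$. Its terminal value $\rho_1^\theta$ lies in $C_+(X)$ and depends continuously on $\theta$. A solution of \eqref{SS} is thus a pair $(\ph^\theta,\rho^\theta)$ with $\theta\in\Theta$ and $\rho_1^\theta=\mu_1$. We record that $\e q\ge-\frac12$ and that, for $s<t$,
\begin{equation}\label{eta-bounds}
e^{\int_s^t\min_Xq}\,P_{t-s}\eta_s\le\eta_t\le e^{\int_s^t\max_Xq}\,P_{t-s}\eta_s .
\end{equation}
For fixed $\e$, this and Duhamel's formula show that
\begin{equation}\label{C1}
\|\eta_1\|_{C^1}\ \text{ is bounded in terms of }\ \eta_{1/2}(X)\ \text{ and }\ \sup_{[1/2,1]\times X}|\ph| .
\end{equation}

The linearisation of $\Hc$ at $\ph$ is
\[
\Lc h:=\partial_th+\frac\e2\Delta h+\nabla\ph\cdot\nabla h+\ph h .
\]
For $h$ smooth on $(0,1)\times X$ we have
\begin{equation}\label{adjoint}
\frac{d}{dt}\rho^\theta_t(h_t)=\rho_t^\theta(\Lc h),\qquad\text{and moreover}\quad\Lc1=\ph,\quad\Lc\ph=\frac12\big(|\nabla\ph|^2+\ph^2\big).
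\end{equation}
Hence the mass $\rho_t^\theta(X)$ is convex in $t$ with derivative $\rho^\theta_t(\ph_t)$, and
\begin{equation}\label{action}
\frac12\int_0^1\!\!\int_X\big(|\nabla\ph|^2+\ph^2\big)\,d\rho^\theta_t\,dt=\rho_1^\theta(\theta)-\mu_0(\ph_0).
\end{equation}
The dual functional, which appears in \cite[(1.9)]{BL21}, is
\[
\D(\theta):=\mu_1(\theta)-\mu_0(\ph_0^\theta),\qquad\theta\in\Theta.
\]
We only need the following verification statement.

\begin{prop}\label{prop:verify}
Let $\theta\in\Theta$ and $\ph=\ph^\theta$. Every admissible triple satisfies
\begin{equation}\label{verify}
\frac12\int_0^1\!\!\int_X\big(|v|^2+r^2\big)\,d\rho_t\,dt=\D(\theta)+\frac12\int_0^1\!\!\int_X\big(|v-\nabla\ph|^2+|r-\ph|^2\big)\,d\rho_t\,dt,
\end{equation}
so that $\D(\theta)\le\U(\mu_0,\mu_1)$. If $\rho_1^\theta=\mu_1$, then equality holds and $(\rho^\theta,\nabla\ph,\ph)$ is the only minimiser of \eqref{UOT}. The system \eqref{SS} has at most one solution.
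\end{prop}

\begin{proof}
Testing \eqref{CE} with $\ph$ gives
\[
\frac d{dt}\rho_t(\ph_t)=\rho_t\Big(v\cdot\nabla\ph+r\ph-\frac12|\nabla\ph|^2-\frac12\ph^2\Big).
\]
We complete the squares, integrate over compact subintervals of $(0,1)$ and pass to the limit to obtain \eqref{verify}. If $\rho_1^\theta=\mu_1$, then $(\rho^\theta,\nabla\ph,\ph)$ has action $\D(\theta)$ by \eqref{action}, so it is optimal. By \eqref{verify}, any minimiser has $(v,r)=(\nabla\ph,\ph)$ almost everywhere with respect to its own curve. These coefficients are smooth on $[0,1)\times X$, so a solution of \eqref{CE} is determined by its initial value, as one sees by testing with solutions of $\Lc h=0$. Finally, $\rho_t^\theta>0$ for $t>0$, so the minimiser determines $\ph=r$.
\end{proof}

\begin{remark}
The closest earlier result on \eqref{SS} is due to Chen, Georgiou and Pavon \cite{CGP22}. They solve a Schr\"odinger system for diffusions with killing by a Sinkhorn-type iteration, using Hilbert's projective metric. In their model the evolution equations are linear and mass can only be lost. For controlled branching diffusions, Cao, Ren and Tan \cite{CRT26} obtain dual maximisers among measurable functions with values in the extended real line, and they give an example in which no finite maximiser exists.
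\end{remark}

\begin{remark}
Dynamic problems with both growth and diffusion have been solved numerically by proximal splitting \cite[Section~6.3]{BL21} and by neural methods, which are surveyed in \cite{YZZ27}. We know of no earlier convergence theorem for a scaling algorithm for \eqref{UOT}.
\end{remark}

\section{Estimates uniform in the regularisation parameter}\label{sec:apriori}

\subsection{Spreading of large values}
Equation \eqref{u} is a classical example of \emph{regional blow-up} \cite{La86}. Galaktionov and V\'azquez \cite{GV93} identified its asymptotic profile
\[
\chi(\varrho):=\cos^2(\varrho/2),\qquad0\le\varrho\le\pi .
\]
We use this profile to obtain a bound that is uniform in $\e$ and applies to solutions which have no symmetry and need not blow up.

\begin{lemma}\label{lem:spread}
For $A\ge1$ and $N\ge2$ there is $K_0=K_0(X,A,N)>A$ with the following property. Let $\theta\in\Theta$ with $\theta\le A$, and suppose that $\ph=\ph^\theta$ takes a value $K\ge K_0$. Let $t_*$ be the largest time at which $\max\ph_t=K$, and let $\ph_{t_*}(x_0)=K$. If $Kt_*\ge2(1-1/N)$, then
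\[
Kt_*\le2\Big(1+\frac1N\Big)\qquad\text{and}\qquad\ph_0(x)\ge K\Big(\frac N2\chi\big(\d(x,x_0)\big)-3\Big)\quad\text{for }\d(x,x_0)\le\pi .
\]
\end{lemma}

\begin{proof}
Below, $K$ is large, and $o(1)$ denotes quantities which tend to $0$ as $K\to\infty$ at a rate depending only on $X$.

\emph{Step 1: a paraboloid below $\ph$.} Put $\sigma=K^{-3/2}$ and $t_1=t_*-\sigma$. We have $t_1>0$ because $t_*\ge1/K$, and \eqref{ODE} gives $1-t_*\ge2/A-2/K\ge\sigma$. On $[t_*,t_*+\sigma]$ we have $\ph\le K$, and therefore $f(u)\le K^2(u+1)/(2\e)$. It follows that
\[
e^{K/\e}=u_{t_*}(x_0)\le e^{\sqrt K/(2\e)}\big(P_\sigma u_{t_*+\sigma}(x_0)+1\big),
\]
whence $P_\sigma u_{t_*+\sigma}(x_0)\ge e^{(K-\sqrt K)/\e}$. Since $f\ge0$, we have $u_{t_1}\ge P_{2\sigma}u_{t_*+\sigma}$, and \eqref{LY} yields
\begin{equation}\label{parab}
\ph_{t_1}(x)\ge k_0-\frac{\d(x,x_0)^2}{2\sigma},\qquad k_0:=K-\sqrt K-d .
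\end{equation}

\emph{Step 2: a subsolution.} Lift $\ph$ to $\R^d$. On the closed ball $\{|x-x_0|\le\pi\}$, the function $\chi=\chi(|x-x_0|)$ is smooth and $|\nabla\chi|^2=\chi(1-\chi)$. It vanishes only on the boundary, where $\Delta\chi=\frac12$. Hence $\Delta\chi\ge-2c_d\chi$ for some $c_d>0$ depending only on $d$. Let $\alpha(s),\beta(s)>0$ solve
\[
\alpha'=\frac{\alpha^2}2-\alpha\beta-c_d\alpha,\qquad\beta'=-\frac{\beta^2}2,\qquad\alpha(0)=\frac{\pi^2+(\operatorname{diam}X)^2}{2\sigma},\quad\beta(0)=\alpha(0)-k_0,
\]
and set $\underline\ph_{\,t_1-s}:=\alpha(s)\chi-\beta(s)$. Since
\[
|\nabla\underline\ph|^2+\underline\ph^2=(\alpha^2-2\alpha\beta)\chi+\beta^2,
\]
we have $\Hc[\underline\ph]\ge0$. By \eqref{parab} and $\sin(\varrho/2)\ge\varrho/\pi$, we have $\underline\ph_{\,t_1}\le\ph_{t_1}$ on the ball. Moreover $\ph_{t_1}\ge-\beta(0)$ on $X$, so $\ph_{t_1-s}\ge-\beta(s)$ by \eqref{ODE}. This is the required inequality on the boundary of the ball. Thus $\underline\ph\le\ph$ for as long as $\alpha$ is finite. As $\ph$ is bounded, $\alpha$ is finite on all of $[0,t_1]$.

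\emph{Step 3: conclusion.} The height $k=\alpha-\beta$ satisfies $k(0)=k_0$ and
\[
k'=\frac{k^2}2-c_d(k+\beta),\qquad0<\beta\le\beta(0)=O(K^{3/2}).
\]
So $k'\ge(1-o(1))k^2/2$ while $k\ge K/2$, and this condition persists. Integrating, and using $K\sigma=o(1)$, we get
\[
0<\frac K{k(t_1)}\le1+o(1)-(1-o(1))\frac{Kt_*}2 .
\]
For large $K$, positivity of the right-hand side gives the upper bound on $Kt_*$. The assumed lower bound on $Kt_*$ gives $k(t_1)\ge NK/2$. Finally $\beta(t_1)\le2/t_1\le3K$ and $\ph_0\ge k(t_1)\chi-\beta(t_1)$.
\end{proof}

\subsection{An invariant set for the Sinkhorn map}
The undamped Sinkhorn map is
\[
T\theta:=\theta+\e\log\frac{\mu_1}{\rho_1^\theta}=\e\log\mu_1-\e\log\eta_1^\theta,\qquad\theta\in\Theta .
\]

\begin{prop}\label{prop:invariant}
Suppose that $\cov(\mu_0)<\pi$. There are a constant $B\ge2$ and a closed convex set $\Cc\subset C(X)$ containing $0$, both independent of $\e$, such that every element $\theta$ of
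\[
\K:=\{\theta\in\Cc\cap\Theta\mid\D(\theta)\ge0\}
\]
satisfies $\|\ph^\theta\|_\infty\le B$ and $T\theta\in\Cc$.
\end{prop}

\begin{proof}
Let $\theta\in\Theta$ with $\D(\theta)\ge0$, and write $m_i=\mu_i(X)$.

\emph{Step 1: an upper bound on $T\theta$.} We have $\min\ph_{1/2}<4$, since otherwise \eqref{ODE} would give $\ph_t\ge2/t$ for $t\le\frac12$. As $u_{1/2}\ge P_{1/2}u_1$, \eqref{heat} implies $\e\log\int e^{\theta/\e}dx\le C$. Because $\mu_1$ has a bounded density, Jensen's inequality bounds $\mu_1(\theta)$ from above. Therefore
\begin{equation}\label{means}
-2m_0\le\mu_0(\ph_0)\le\mu_1(\theta)\le C .
\end{equation}
By Jensen's inequality again, $\e\log\eta_0(X)\ge\e\log m_0-\mu_0(\ph_0)/m_0\ge-C$. Now \eqref{eta-bounds} and \eqref{heat} give a constant $C_1\ge1$ such that
\begin{equation}\label{eta-low}
\e\log\eta_t\ge-C_1\qquad\text{for }t\in[\tfrac12,1].
\end{equation}
Thus $T\theta\le A:=C_1+\|\log\mu_1\|_\infty$.

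\emph{Step 2: an upper bound on $\ph$.} Assume in addition that $\theta\le A$. Fix $\delta\in(\cov(\mu_0),\pi)$. The $\mu_0$-measure of the open ball of radius $\delta$ is a positive lower semicontinuous function of its centre, so it is at least some $c_0>0$. Take $N=8/\chi(\delta)$ and write $\max_{[0,1]\times X}\ph=NK$. Suppose that $K\ge K_0(X,A,N)$. By \eqref{ODE}, the maximum of $\ph$ needs a time of at least $2(1-1/N)/K$ to rise from $K$ to $NK$. So Lemma~\ref{lem:spread} applies, and $\ph_0\ge K$ on a ball of radius $\delta$. Hence
\[
c_0K-2m_0\le\mu_0(\ph_0)\le C .
\]
In either case $\ph\le M$ for a constant $M\ge0$.

\emph{Step 3: a lower bound on $\ph$.} For a constant $B\ge\max(M,2)$ to be chosen, let
\[
\Cc:=\Big\{\theta\in C(X)\;\Big|\;\theta\le A,\ \ |\theta(x)-\theta(y)|\le B/2\ \text{ whenever }\d(x,y)\le\tfrac1{40}\Big\},
\]
and assume now that $\theta\in\K$. The constants $C_2$ and $C_3$ below do not depend on $B$. We have $A-\theta\ge0$, and $\mu_1(A-\theta)\le Am_1+2m_0$ by \eqref{means}. Since $\min\mu_1>0$, every ball of radius $\frac1{40}$ contains a point at which $\theta\ge-C_2$. If $B\ge2C_2$, then $\theta\ge-B$ everywhere, and so $|\ph|\le B$.

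\emph{Step 4: the oscillation of $T\theta$.} By \eqref{ODE} we have $\ph_{1-s}\ge-B/(1+Bs/2)$. Consequently
\[
\int_0^1\max_X\e q\,dt\le M+\frac{M^2}2+\frac12\int_0^\infty\frac{B^2\,ds}{(1+Bs/2)^2}=M+\frac{M^2}2+B .
\]
It matters that this bound is only linear in $B$. As $\eta_0(X)\le m_0e^{2/\e}$, we obtain $\e\log\eta_t\le B+C_3$ for $t\in[\frac12,1]$. Put $s=1/(16B)$ and $g=\eta_{1-s}$. If $B\ge C_1+C_3$, then \eqref{eta-low} gives $\e\log(\max g/\min g)\le2B$. We apply \eqref{Wang} with $a=\frac1{16}$, using $g^{1+a}\le(\max g)^ag$ and $P_sg\ge\min g$. For $\d(x,y)\le\frac1{40}$ this yields
\[
\e\log\frac{P_sg(x)}{P_sg(y)}\le\frac B8+136\,B\,\d(x,y)^2\le\frac B4 .
\]
Since $-\frac12\le\e q\le B^2$, it follows from \eqref{eta-bounds} that
\[
\e\log\frac{\eta_1(x)}{\eta_1(y)}\le\frac B4+\Big(B^2+\frac12\Big)s\le\frac{3B}8 .
\]
If also $B\ge16\|\log\mu_1\|_\infty$, we conclude that $T\theta\in\Cc$. It remains to fix $B$ satisfying all the lower bounds imposed.
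\end{proof}

\section{The Sinkhorn algorithm}\label{sec:sinkhorn}

\subsection{Exponential bounds on the dual functional}
For $\kappa\in\R$ set
\[
G_\kappa(w):=\frac{e^{\kappa w}-1}\kappa,\qquad G_0(w):=w .
\]
This function is nondecreasing in both $\kappa$ and $w$. For $\kappa>0$ and $\rho\in C_+(X)$, pointwise maximisation gives
\begin{equation}\label{legendre}
\max_{h\in C(X)}\big\{\mu_1(h)-\rho(G_\kappa(h))\big\}=\frac1\kappa\F(\mu_1\mid\rho),\qquad\text{attained at }h=\frac1\kappa\log\frac{\mu_1}\rho .
\end{equation}

\begin{lemma}\label{lem:sandwich}
Let $\theta,\theta'\in\Theta$ satisfy $|\ph^\theta|,|\ph^{\theta'}|\le R$. Set $\kappa_-=e^{-R}/2$ and $\kappa_+=e^{R+1}/\e$. Then
\[
\rho_1^\theta\big(G_{\kappa_-}(\theta'-\theta)\big)\le\mu_0\big(\ph_0^{\theta'}-\ph_0^\theta\big)\le\rho_1^\theta\big(G_{\kappa_+}(\theta'-\theta)\big).
\]
\end{lemma}

\begin{proof}
Let $\ph=\ph^\theta$, let $\Lc$ be the linearisation at $\ph$, and let $w=\ph^{\theta'}-\ph$. Then $\Lc w=-\frac12(|\nabla w|^2+w^2)$. We let $\kappa=\kappa(t)>0$ depend on time, and we write $z=\kappa w$ and $E(z)=z-1+e^{-z}\ge0$. We have
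\[
\kappa\,\partial_\kappa G_\kappa(w)=we^z-G_\kappa(w)=e^zE(z)/\kappa,
\]
so the chain rule gives
\begin{equation}\label{chain}
\Lc\big(G_\kappa(w)\big)=\frac{e^z}2(\e\kappa-1)|\nabla w|^2+\frac{e^z}{\kappa^2}\Big((\dot\kappa-\kappa\ph)E(z)-\frac{z^2}2\Big).
\end{equation}

For the upper bound take $\kappa(t)=e^{(R+1)t}/\e$, so that $\e\kappa\ge1$. We use
\begin{equation}\label{E}
E(z)\ge\frac{z^2}{2+z_+}.
\end{equation}
For $z\le0$ this is Taylor's formula. For $z\ge0$ it says that $z-2+(2+z)e^{-z}\ge0$, and this expression vanishes at $0$ and is nondecreasing. Since $\ph+w_+/2\le R$ and $\kappa\ge1$, we have $\dot\kappa-\kappa\ph\ge1+z_+/2$. Thus \eqref{chain} is nonnegative, and \eqref{adjoint} gives
\[
\mu_0(w_0)\le\mu_0\big(G_{\kappa(0)}(w_0)\big)\le\rho_1^\theta\big(G_{\kappa_+}(w_1)\big).
\]

For the lower bound take $\kappa(t)=te^{-Rt}/2$. Then $\e\kappa\le1$ and $\dot\kappa-\kappa\ph\le\dot\kappa+R\kappa\le\frac12$. Moreover $|z|\le Rte^{-Rt}\le1/e$, so that $E(z)\le z^2$. Thus \eqref{chain} is nonpositive on $(0,1)$. Since $\kappa(0)=0$, the claim follows from \eqref{adjoint}.
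\end{proof}

\subsection{Existence and linear convergence}
We consider the iteration
\begin{equation}\label{iteration}
\theta_0=0,\qquad\theta_{k+1}=(1-\lambda_k)\theta_k+\lambda_kT\theta_k=\theta_k+\lambda_k\e\log\frac{\mu_1}{\rho_1^{\theta_k}} .
\end{equation}
By \emph{backtracking} we mean that $\lambda_k$ is the first of the numbers $1,\frac12,\frac14,\dots$ for which
\begin{equation}\label{test}
\theta_{k+1}\in\Theta\qquad\text{and}\qquad\D(\theta_{k+1})-\D(\theta_k)\ge\lambda_k\e\,\F\big(\mu_1\mid\rho_1^{\theta_k}\big).
\end{equation}
This rule requires no knowledge of any constants.

\begin{theorem}\label{thm:main}
Let $\mu_0\in\M(X)\setminus\{0\}$ satisfy $\cov(\mu_0)<\pi$, and let $\mu_1\in C_+(X)$. There are constants $B,\lambda_*,c>0$, depending only on $X$, $\mu_0$ and $\mu_1$, such that the following holds for every $\e\in(0,1]$.
\begin{itemize}
\item[(i)] The system \eqref{SS} has exactly one solution $(\ph,\rho)$, and $|\ph|\le B$. The triple $(\rho,\nabla\ph,\ph)$ is the unique minimiser of \eqref{UOT}, and
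\[
\U(\mu_0,\mu_1)=\D(\ph_1)\le B\big(\mu_0(X)+\mu_1(X)\big).
\]
\item[(ii)] Either let $\lambda_k=\lambda\in(0,\lambda_*]$ for all $k$, or choose $\lambda_k$ by backtracking and set $\lambda=\lambda_*/2$. Then \eqref{iteration} is well defined and $\theta_k\to\ph_1$ uniformly. The duality gap
\[
e_k:=\U(\mu_0,\mu_1)-\D(\theta_k)=\frac12\int_0^1\!\!\int_X\big(|\nabla\ph^{\theta_k}-\nabla\ph|^2+|\ph^{\theta_k}-\ph|^2\big)\,d\rho_t\,dt
\]
satisfies
\[
\lambda\e\,\F\big(\mu_1\mid\rho_1^{\theta_k}\big)\le e_k\le(1-c\lambda\e)^k\,\U(\mu_0,\mu_1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $B$, $\Cc$ and $\K$ from Proposition~\ref{prop:invariant}, and set $\lambda_*=e^{-B-2}$ and $c=e^{-B}/2$. The set $\K$ contains $0$, and it is closed by \eqref{closed}.

\emph{Step 1: one iteration.} Let $\theta\in\K$. For $l\in[0,1]$, the function $\theta^l=(1-l)\theta+lT\theta$ lies in $\Cc$ by convexity. Suppose that $0<l\le\lambda_*$, that $\theta^l\in\Theta$ and that $|\ph^{\theta^l}|\le B+1$. For $R=B+1$ we have $\kappa:=1/(l\e)\ge\kappa_+$. The upper bound in Lemma~\ref{lem:sandwich} and \eqref{legendre} then give
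\begin{equation}\label{ascent}
\D(\theta^l)-\D(\theta)\ge\mu_1(\theta^l-\theta)-\rho_1^\theta\big(G_\kappa(\theta^l-\theta)\big)=l\e\,\F(\mu_1\mid\rho_1^\theta).
\end{equation}
In particular $\theta^l\in\K$, and so in fact $|\ph^{\theta^l}|\le B$. By continuous dependence, the set $\{l\in[0,\lambda_*]\mid\theta^l\in\K\}$ is therefore relatively open. It is also closed and contains $0$, so it equals $[0,\lambda_*]$.

Thus, if $\theta_k\in\K$, every $\lambda_k\le\lambda_*$ passes the test \eqref{test}. Moreover, any $\lambda_k\le1$ which passes the test gives $\theta_{k+1}\in\K$. By induction, under either rule all iterates lie in $\K$ and \eqref{test} holds with $\lambda_k\ge\lambda$.

\emph{Step 2: existence.} The functional $\D$ is bounded on $\K$, so \eqref{test} implies that $\F(\mu_1\mid\rho_1^{\theta_k})\to0$. For fixed $\e$, the set $T(\K)$ is relatively compact in $C(X)$ by \eqref{eta-bounds}, \eqref{C1} and \eqref{eta-low}. The iterates lie in the closed convex hull of $T(\K)\cup\{0\}$, which is compact. Every limit point $\theta_*$ lies in $\K$ and satisfies $\rho_1^{\theta_*}=\mu_1$. Proposition~\ref{prop:verify} now gives (i), the convergence of the whole sequence, and the formula for $e_k$.

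\emph{Step 3: the rate.} We apply the lower bound in Lemma~\ref{lem:sandwich} to $\theta_k$ and $\theta_*$, with $R=B$ and hence $\kappa_-=c$. By \eqref{legendre},
\[
e_k\le\mu_1(\theta_*-\theta_k)-\rho_1^{\theta_k}\big(G_c(\theta_*-\theta_k)\big)\le\frac1c\,\F\big(\mu_1\mid\rho_1^{\theta_k}\big).
\]
Together with \eqref{test}, this gives
\[
0\le e_{k+1}\le e_k-\lambda\e\,\F\big(\mu_1\mid\rho_1^{\theta_k}\big)\le(1-c\lambda\e)\,e_k .
\]
Since $\D(0)=0$, we have $e_0=\U(\mu_0,\mu_1)$, and (ii) follows.
\end{proof}

\begin{remark}
Damping a scaling step by means of an exponential majorant goes back to Darroch and Ratcliff \cite{DR72}. Measuring both the gain in one step and the remaining gap by a marginal error is familiar from the static theory, see \cite{Le21,CDV24}. What is new is that such bounds hold for the nonlinear flow \eqref{HJ}, and that the iterates stay away from blow-up uniformly in $\e$.
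\end{remark}

\subsubsection{Example: constant densities}
Let $\mu_0=dx$ and $\mu_1=m\,dx$. For a constant $\theta<2$ we have $\rho_1^\theta=(1-\theta/2)^{-2}$. The iteration map is therefore
\[
\theta\mapsto\theta+\lambda\e\big(\log m+2\log(1-\theta/2)\big),
\]
and its derivative at the fixed point is $1-\lambda\e\sqrt m$. So the order of $\e$ in Theorem~\ref{thm:main} cannot be improved for this iteration. The example also explains the damping: for $\lambda=1$, the fixed point is repelling as soon as $\e\sqrt m>2$.

\subsection{Penalties with bounded growth rate}
Let us replace $r^2/2$ in \eqref{UOT} by a nonnegative convex lower semicontinuous function $\Psi(r)$, with Legendre dual $\Psi^*$. Then $\ph^2/2$ is replaced by $\Psi^*(\ph)$ in \eqref{HJ}, and the growth rate of $\rho^\theta$ becomes $r=(\Psi^*)'(\ph)$. If this rate is bounded above, no geometric assumption is needed and the damping is explicit.

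\begin{prop}\label{prop:general}
Suppose that $\Psi^*$ is smooth on $\R$, with $(\Psi^*)'\le R$ and $(\Psi^*)''\le S$ for some $R,S\ge0$. Let $\e\in(0,1]$, $\mu_0\neq0$ and $\mu_1\in C_+(X)$, and assume that the value $V$ of the modified problem is finite. Then \eqref{iteration} with $\lambda_k=e^{-R-S}$ is well defined, each $\rho^{\theta_k}$ is optimal between its own endpoints, and
\[
\sum_{k\ge0}\F\big(\mu_1\mid\rho_1^{\theta_k}\big)\le\frac{e^{R+S}}\e\big(V-\D(0)\big).
\]
\end{prop}

\begin{proof}
Spatially constant solutions of the backward equation do not blow up, so $\Theta=C(X)$. The proof of Proposition~\ref{prop:verify}, with the Fenchel--Young inequality, gives $\D\le V$ and the optimality of $\rho^{\theta_k}$. The last bracket in \eqref{chain} becomes
\[
(\dot\kappa-\kappa r)E(z)-\kappa^2Q,\qquad Q=\Psi^*(\ph+w)-\Psi^*(\ph)-rw .
\]
We have $0\le Q\le Sw^2/2$, and $Q\le(R-r)w$ for $w>0$. By \eqref{E}, it follows that $\kappa^2Q\le(S+\kappa(R-r))E(z)$. The bracket is thus nonnegative for $\kappa(t)=e^{(R+S)t}/\e$. Hence \eqref{ascent} holds with $l=e^{-R-S}$, and we sum over $k$.
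\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

We say that an admissible triple $(\rho,v,r)$ \emph{creates mass from nothing} if there is a narrowly continuous curve $0\le\nu_t\le\rho_t$ which solves \eqref{CE} with the same $(v,r)$ and satisfies $\nu_0=0$ and $\nu_1\neq0$. If \eqref{SS} has a solution, no minimiser does this. Indeed, by Proposition~\ref{prop:verify} the coefficients of \eqref{CE} are then smooth on $[0,1)\times X$, so $\nu_0=0$ forces $\nu=0$.

\begin{theorem}\label{thm:sharp}
Let $\mu_0\in\M(X)\setminus\{0\}$ satisfy $\cov(\mu_0)>\pi$, and let $\e\in(0,1]$. There is $\mu_1\in C_+(X)$ such that \eqref{UOT} has a minimiser which creates mass from nothing. In particular, \eqref{SS} has no solution for this $\mu_1$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\e$ but not on the parameter $a$ introduced below. After a translation, $\d(0,\operatorname{supp}\mu_0)>\pi+4\delta$ for some $\delta>0$. We construct potentials which approach blow-up at the origin while staying bounded near $\operatorname{supp}\mu_0$.

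\emph{Step 1: a family of potentials.} Let $\omega=2\pi/\ell$, fix $\sigma>0$ with $\sigma d(1+\omega^2)\le\frac14$, and set
\[
\theta_a(x)=a+\sigma\sum_{j=1}^d\cos(\omega x_j).
\]
By comparison and the openness of $\Theta$, there is $a_*\in[\frac74,\frac94]$ such that $\theta_a\in\Theta$ if and only if $a<a_*$. Let $a\in[\frac32,a_*)$ and $\ph=\ph^{\theta_a}$. Then $1\le\theta_a\le3$ and $\ph\ge1$. Moreover, $\ph$ is smooth on $[0,1]\times X$ and even in each $x_j$.

The function $h=-\partial_t\ph$ solves $\Lc h=0$, and $h_1\ge\frac\e2\Delta\theta_a+\frac12\theta_a^2\ge\frac14$. Hence $h>0$, and \eqref{adjoint} gives
\begin{equation}\label{mass}
\rho_1^{\theta_a}(X)\le4\rho_1^{\theta_a}(h_1)=4\mu_0(h_0).
\end{equation}
Since $\max\ph_t$ is strictly decreasing in $t$, any time at which it is at least $K_0$ can serve as $t_*$ in Lemma~\ref{lem:spread}. Thus, for every $N\ge2$,
\begin{equation}\label{typeI}
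\max_X\ph_t\le\max\Big\{K_0(X,3,N),\ \frac{2(1+1/N)}t\Big\}.
\end{equation}

\emph{Step 2: decay away from the origin.} We use an auxiliary function of the type introduced by Friedman and McLeod \cite{FM85}. On the slab $0\le x_1\le\ell/2$ let
\[
J=-\partial_1\ph-\zeta\ph,\qquad\zeta=c_0e^{-\omega^2(1-t)}\sin(\omega x_1),\qquad c_0=\min\Big\{\frac{\sigma\omega}3,\frac1{4\omega}\Big\}.
\]
Then $J\ge0$ at $t=1$, and by symmetry $J=0$ on the boundary of the slab. Using $\Lc\partial_1\ph=0$ and $\e\le1\le\ph$, we find
\begin{align*}
\Lc J-(\e+\ph)(\partial_1\zeta)J&=-\frac\zeta2\big(|\nabla\ph|^2+\ph^2\big)-\omega^2\Big(1-\frac\e2\Big)\zeta\ph+(\e+\ph)(\partial_1\zeta)\zeta\ph\\
&\le\zeta\ph^2\Big(2c_0\omega-\frac12\Big)\le0 .
\end{align*}
The maximum principle gives $J\ge0$. Arguing in the same way in each coordinate and integrating, we obtain $c_1>0$ such that
\begin{equation}\label{decay}
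\ph_t(x)\le\ph_t(0)\exp\Big(-c_1\sum_j\big(1-\cos(\omega x_j)\big)\Big).
\end{equation}
We now take $N$ large in \eqref{typeI}. This gives $b'\in(0,2)$ and $t_0>0$ such that
\begin{equation}\label{outer}
\ph_t(x)\le b'/t\qquad\text{for }0<t\le t_0\text{ and }\d(x,0)\ge\delta .
\end{equation}

\emph{Step 3: a supersolution.} The Lipschitz function
\[
g_0(x)=\cos\Big(\tfrac12\min\big\{(\d(x,0)-2\delta)_+,\pi\big\}\Big)
\]
satisfies $4|\nabla g_0|^2+g_0^2\le1$ almost everywhere. Let $g$ be its mollification at scale $\delta$. By convexity, $4|\nabla g|^2+g^2\le1$. We have $g=1$ where $\d(x,0)\le\delta$, and $g=0$ where $\d(x,0)\ge\pi+3\delta$. As $g$ is smooth and nonnegative, $|\nabla g|^2\le Cg$, and so $\Delta(g^2)\le Cg$.

Fix $b\in(b',2)$, let $\tau=(b/b'-1)t_0$, and set
\[
\overline\ph_t:=\frac bt\,g^2+\frac b{t+\tau}\,(1-g^2).
\]
The constraint on $g$ gives
\[
|\nabla\overline\ph|^2+\overline\ph^2\le b^2W,\qquad W:=\frac{g^2}{t^2}+\frac{1-g^2}{(t+\tau)^2},
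\]
while $\partial_t\overline\ph=-bW$. Since $W$ dominates both $g^2/t^2$ and $(t+\tau)^{-2}$, it dominates their geometric mean. Therefore
\[
\Hc[\overline\ph]\le-\Big(b-\frac{b^2}2\Big)\frac g{t(t+\tau)}+\frac{Cg}t,
\]
with $C$ independent of $t_0$. We decrease $t_0$, and with it $\tau$, until the right-hand side is nonpositive for $t\le t_0$. By \eqref{outer}, $\ph\le\overline\ph$ on the boundary of $\{\d(x,0)>\delta\}$, and also on all of this set at time $t_0$. Comparison gives $\ph\le\overline\ph$ there for $0<t\le t_0$. As $\ph$ decreases in $t$, we conclude that
\begin{equation}\label{local}
1\le\ph_t(x)\le b/\tau\qquad\text{for }t\in[0,1]\text{ and }\d(x,0)\ge\pi+3\delta .
\end{equation}
Interior parabolic estimates for the backward equation \eqref{u} hold up to $t=0$. They bound $h_0=-\partial_t\ph|_{t=0}$ on $\operatorname{supp}\mu_0$. By \eqref{mass}, we get $\rho_1^{\theta_a}(X)\le C$.

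\emph{Step 4: passage to the limit.} Let $a_n\uparrow a_*$, and write $\theta^n,\ph^n,\rho^n$ for the corresponding objects. By \eqref{decay} and \eqref{closed}, we have $\ph^n_0(0)=\max\ph^n\to\infty$. Let $\nu^n$ solve the same linear equation as $\rho^n$, starting from a point mass at the origin whose weight $w_n$ is chosen so that $\nu_1^n(X)=1$. Convexity of the mass gives $1\ge w_n(1+\ph^n_0(0))$. Hence $w_n\to0$.

The masses of $\rho^n_t$ and $\nu_t^n$ increase with $t$, so they are uniformly bounded. By \eqref{action}, so are the two actions. It follows from \eqref{CE} that both families of curves are equicontinuous against smooth test functions. Along a subsequence they converge to narrowly continuous curves $\rho'$ and $\nu$ with
\[
\rho'_0=\mu_0,\qquad\nu_0=0,\qquad\nu_1(X)=1 .
\]
By \eqref{typeI} and parabolic estimates, the increasing sequence $\ph^n$ converges to some $\ph^*$, locally uniformly on $(0,1]\times X$ and together with its gradient. Hence $\rho'$ and $\nu$ solve \eqref{CE} with $(v,r)=(\nabla\ph^*,\ph^*)$.

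By \eqref{C1}, the densities $\rho_1^n+\nu_1^n$ converge uniformly to $\mu_1:=\rho_1'+\nu_1$. By \eqref{eta-bounds} and \eqref{local}, we have $\rho_1^n\ge e^{-b/(\tau\e)}P_1\mu_0$. Thus $\mu_1\in C_+(X)$. Finally, \eqref{action} and $\ph^n_0(0)\ge0$ show that the action of $(\rho'+\nu,\nabla\ph^*,\ph^*)$ is at most
\[
\liminf_n\big\{(\rho_1^n+\nu_1^n)(\theta^n)-\mu_0(\ph_0^n)\big\}=\liminf_n\D(\theta^n)\le\U(\mu_0,\mu_1).
\]
The left-hand side is finite. So this triple is a minimiser, and it creates mass from nothing.
\end{proof}

\section{Passage between static and dynamic formulations}\label{sec:passage}

For $\tau>0$ and $\mu,\mu'\in\M(X)$, write $\mu\otimes p_\tau$ for the measure $\mu(dx)p_\tau(x,y)\,dy$. Consider the static problem
\[
\US(\mu,\mu'):=\inf_{\gamma\in\M(X\times X)}\Big\{\frac2\tau\F(\gamma_0\mid\mu)+\frac2\tau\F(\gamma_1\mid\mu')+\e\F(\gamma\mid\mu\otimes p_\tau)\Big\},
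\]
where $\gamma_0$ and $\gamma_1$ are the marginals of $\gamma$. Up to the factor $2/\tau$, this is the original space regularisation ${\rm UOT}_{X,\e\tau/2}$ of \cite{BD23}, with the transport cost carried by the reference measure as in \cite{CPSV18b}. We chain $n$ such problems by setting $\tau=1/n$ and
\[
{\rm UOT}^{(n)}_\e(\mu_0,\mu_1):=\inf\Big\{\sum_{j=0}^{n-1}\US(\sigma_j,\sigma_{j+1})\;\Big|\;\sigma_j\in\M(X),\ \sigma_0=\mu_0,\ \sigma_n=\mu_1\Big\}.
\]

\begin{remark}
Without entropy, the Hellinger--Kantorovich distance is the length distance generated by the static Gaussian Hellinger--Kantorovich distance \cite{LMS18}. The next theorem is an entropic and quantitative counterpart of this fact. Its uniformity in $\e$ rests on Theorem~\ref{thm:main}(i).
\end{remark}

\begin{theorem}\label{thm:passage}
Let $\mu_0\in\M(X)\setminus\{0\}$ satisfy $\cov(\mu_0)<\pi$, and let $\mu_1\in C_+(X)$. There is $C=C(X,\mu_0,\mu_1)$ such that, for all $\e\in(0,1]$ and $n\ge1$,
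\[
\big|{\rm UOT}^{(n)}_\e(\mu_0,\mu_1)-\U(\mu_0,\mu_1)\big|\le\frac Cn .
\]
\end{theorem}

\begin{proof}
Let $(\ph,\rho)$ solve \eqref{SS}, so that $|\ph|\le B$. By convexity, $\rho_t(X)\le\max_i\mu_i(X)$. Put $t_j=j\tau$.

\emph{Upper bound.} We take $\sigma_j=\rho_{t_j}$. Let $A_j$ be the action of $(\rho,\nabla\ph,\ph)$ on $[t_j,t_{j+1}]$. On this interval let
\[
dZ_s=\nabla\ph_s(Z_s)\,ds+\sqrt\e\,dW_s .
\]
The process is well defined up to time $1$, since $|\nabla\ph_s|\le C_\e(1-s)^{-1/2}$ by \eqref{u}. Let $Q$ be its path measure with initial measure $\rho_{t_j}$, and let $\E$ denote integration against the finite measure $Q$. By the Feynman--Kac formula, $\rho_s$ is the image under $Z_s$ of the measure $\exp(\int_{t_j}^s\ph_{s'}(Z_{s'})\,ds')\,Q$. In particular,
\[
a_j:=\frac12\E\int_{t_j}^{t_{j+1}}\big(|\nabla\ph_s|^2+\ph_s^2\big)(Z_s)\,ds\le e^{B\tau}A_j .
\]
Define
\[
L=\int_{t_j}^{t_{j+1}}\ph_s(Z_s)\,ds,\qquad\bar L=\E[L\mid Z_{t_j}],\qquad\gamma=(Z_{t_j},Z_{t_{j+1}})_\#\big(e^{\bar L/2}Q\big).
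\]
We have $|L|\le B\tau$ and $F(e^z)=z^2/2+O(|z|^3)$, and relative entropy decreases under push-forward. Hence
\begin{align*}
\F(\gamma_0\mid\sigma_j)+\F(\gamma_1\mid\sigma_{j+1})&\le\E F\big(e^{\bar L/2}\big)+\E\big[e^LF\big(e^{\bar L/2-L}\big)\big]\\
&\le\frac14\E L^2+\frac14\E(L-\bar L)^2+C\tau^3 .
\end{align*}
The weight $e^{\bar L/2}$ depends only on $Z_{t_j}$. The chain rule for entropy and Girsanov's theorem therefore give
\[
\e\F(\gamma\mid\sigma_j\otimes p_\tau)\le C\tau^2+\frac{e^{B\tau/2}}2\,\E\int_{t_j}^{t_{j+1}}|\nabla\ph_s(Z_s)|^2\,ds .
\]
On the last interval, we apply Girsanov's theorem before time $1$ and use the lower semicontinuity of entropy.

By It\^o's formula and \eqref{HJ}, the process $Y_s=\ph_s(Z_s)-\ph_{t_j}(Z_{t_j})$ satisfies
\[
dY_s=\frac12\big(|\nabla\ph|^2-\ph^2\big)\,ds+\sqrt\e\,\nabla\ph\cdot dW_s .
\]
Since $|Y_s|\le2B$, it follows that $\E Y_s^2\le(4B+2)a_j$. Consequently
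\[
\E(L-\bar L)^2\le\E\big(L-\tau\ph_{t_j}(Z_{t_j})\big)^2\le(4B+2)\tau^2a_j .
\]
We also have $L^2\le\tau\int_{t_j}^{t_{j+1}}\ph_s(Z_s)^2\,ds$. Altogether,
\[
\US(\sigma_j,\sigma_{j+1})\le(1+C\tau)A_j+C\tau^2 .
\]
The upper bound follows by summation, since $\sum_jA_j=\U(\mu_0,\mu_1)\le C$.

\emph{Lower bound.} As ${\rm UOT}_\e^{(n)}\ge0$ and $\U\le C$, we may assume that $\tau$ is small in terms of $B$. For $g\in C(X)$ let $\hat g=\e\log P_\tau e^{g/\e}$. The chain rule and the Gibbs variational principle give $\e\F(\gamma\mid\mu\otimes p_\tau)\ge\gamma_1(g)-\gamma_0(\hat g)$. Applying the Fenchel--Young inequality to the two marginal terms, we obtain
\begin{equation}\label{static-dual}
\US(\mu,\mu')\ge\mu'\big(G_{-\tau/2}(g)\big)-\mu\big(G_{\tau/2}(\hat g)\big).
\end{equation}

Set $\psi_t=(1-\alpha\tau)\ph_t-\tau e^{\beta t}$, where $\alpha>0$ and $\beta\ge B+1$ will depend only on $B$. Suppose that $\alpha\tau<1$ and $\tau e^\beta\le1$. Then $|\psi|\le B+1$ and $\psi^2\le(1-\alpha\tau)\ph^2+(2B+1)\tau e^{\beta t}$. So \eqref{HJ} gives
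\begin{equation}\label{psi}
\partial_t\psi+\frac\e2\Delta\psi\le-\frac{1+\alpha\tau}2|\nabla\psi|^2-\frac12\psi^2-(\beta-B-1)\tau .
\end{equation}
On $[t_j,t_{j+1}]$ let $\kappa=t_j+\tau/2-t$, and define $z$ by $G_\kappa(z)=\psi$. In other words,
\[
z=\Gamma(\kappa,\psi),\qquad\Gamma(\kappa,\psi):=\kappa^{-1}\log(1+\kappa\psi),
\]
where $\Gamma$ extends smoothly to $\kappa=0$. With constants depending only on $B$, we have
\[
\Gamma_\psi=1+O(\tau),\qquad\Gamma_{\psi\psi}=O(\tau),\qquad\Gamma_\kappa=-\psi^2/2+O(\tau).
\]
By \eqref{psi}, there is thus $C_B>0$, depending only on $B$, such that
\begin{align*}
\partial_tz+\frac\e2\Delta z+\frac12|\nabla z|^2&=-\Gamma_\kappa+\Gamma_\psi\Big(\partial_t\psi+\frac\e2\Delta\psi\Big)+\frac12\big(\e\Gamma_{\psi\psi}+\Gamma_\psi^2\big)|\nabla\psi|^2\\
&\le\tau\,\Gamma_\psi\Big(\frac{C_B-\alpha}2|\nabla\psi|^2+C_B+B+1-\beta\Big).
\end{align*}
We choose $\alpha=C_B$ and $\beta=C_B+B+1$, so that $(\partial_t+\frac\e2\Delta)e^{z/\e}\le0$. For $g=z_{t_{j+1}}$ this gives $\hat g\le z_{t_j}$, and \eqref{static-dual} yields
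\[
\US(\sigma_j,\sigma_{j+1})\ge\sigma_{j+1}(\psi_{t_{j+1}})-\sigma_j(\psi_{t_j})
\]
for arbitrary $\sigma_j$ and $\sigma_{j+1}$. The sum over $j$ telescopes, and we conclude that
\[
{\rm UOT}_\e^{(n)}(\mu_0,\mu_1)\ge\mu_1(\psi_1)-\mu_0(\psi_0)\ge\U(\mu_0,\mu_1)-C\tau .\qedhere
\]
\end{proof}

\section{Outlook}

\subsection*{At and beyond the threshold}
We do not know whether \eqref{SS} is solvable for all $\mu_1\in C_+(X)$ when $\cov(\mu_0)=\pi$. For $\cov(\mu_0)>\pi$, the proof of Theorem~\ref{thm:sharp} suggests adding to the system a measure on the blow-up set, which would record the mass created from nothing. A scaling algorithm for such an enlarged system remains to be found.

\subsection*{Branching penalties}
For the branching mechanisms of \cite{BL21} with bounded offspring number, the nonlinearity in \eqref{u} is a polynomial. Blow-up can then occur at a single point, so Lemma~\ref{lem:spread} has no direct analogue. A different barrier would be needed to extend Theorem~\ref{thm:main} to this setting.

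\end{document}
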